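# Gaps in the Range of Spiking Times of Neurons Driven by One Bounded Stimulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single phase-model neuron, the spiking times attainable with a stimulus of bounded amplitude form an interval. We examine how far this extends to uncoupled neurons that share one stimulus, spike together at time 0, and must spike together again after prescribed numbers of cycles. For two neurons the range is an interval or empty, provided that one of them cannot be halted by the stimulus. For three theta neurons with unequal gains, one of which can be halted, the number of components can be exponential in the number of cycles. With equal gains and weak stimuli, four theta neurons can produce a gap, and the range for five can approximate any nonempty compact set after a shift and rescaling of the time axis. The ranges constructed are narrow compared with the spiking time itself.

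## I. Introduction

Phase models describe a periodically firing neuron by a single angle and are widely used to design stimuli that control spike timing [1, 2]. Dasanayake and Li [3] found the minimum-power stimulus of amplitude at most $M$ that fires one sinusoidal, SNIPER or theta neuron at a given time $T$. Their solution covers the whole range of feasible times. This range is an interval $[T^M_{\min},T^M_{\max}]$, or a half-line when the stimulus is strong enough to halt the neuron.

Later work found the extreme spiking times and minimum-power stimuli of one neuron under charge balance [4, 5]. For ensembles with a common input, Li, Dasanayake and Ruths [6] proved controllability, analyzed time-optimal control of two theta neurons, and computed stimuli numerically for larger populations. These results do not say whether every time between the earliest and latest feasible ones is feasible.

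For theta neurons with equal gains, spiking at time $T$ amounts to prescribing finitely many Dirichlet eigenvalues on $[0,T]$. Without an amplitude bound, any strictly increasing finite list can be realized for every $T$ [7], and the realizations of least norm are studied in [8, 9]. We know of no earlier result on gaps in the feasible lengths $T$ under a pointwise bound.

This paper shows that the interval property stops at two neurons, and that nothing remains of it for five.

* For two neurons with arbitrary phase response curves (PRCs), at least one of which cannot be halted, the range is an interval or empty (Theorem 1).
* For each odd prime $L$, three theta neurons firing at most $L$ times each can have a range with at least $3^{(L-1)/2}/L$ components. Their gains are unequal, and one of them can be halted (Theorem 2).
* Four theta neurons with equal gains, none of which can be halted, can have a disconnected range. Five can approximate any nonempty compact set up to an affine change of time (Theorem 3).

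Section II formulates the problem. Section III treats the three settings in turn, and Section IV lists what remains open.

## II. Feasible Spiking Times of an Ensemble

Consider $N$ neurons
$$\dot\theta_j=f_j(\theta_j)+Z_j(\theta_j)I(t),\qquad j=1,\dots,N, \tag{1}$$
where $f_j,Z_j$ are smooth and $2\pi$-periodic and $I$ is measurable. Given spike counts $n_j\ge1$, the ensemble version of the problem in [3] is
$$\min\int_0^T I^2\,dt\quad\text{subject to}\quad \theta_j(0)=0,\quad\theta_j(T)=2\pi n_j,\quad |I|\le M. \tag{2}$$
The *range* $\mathcal T$ is the set of $T$ for which the constraints can be met. By weak compactness, $\mathcal T$ is closed, and a minimum-power stimulus exists exactly when $T\in\mathcal T$. We say that neuron $j$ *cannot be halted* if $f_j-M|Z_j|>0$ everywhere. Every ensemble below contains such a neuron, so $\mathcal T$ is compact.

The theta neuron with gain $z_j>0$ and baseline current $b_j>0$ is
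$$\dot\theta_j=1+\cos\theta_j+z_j(1-\cos\theta_j)(b_j+I).$$
It cannot be halted exactly when $b_j>M$. A change of phase turns it into a SNIPER model, so our examples apply to that model too.

The substitution $\cot(\theta_j/2)=\dot y_j/y_j$ gives
$$\ddot y_j+z_j(b_j+I)y_j=0,\qquad y_j(0)=0. \tag{3}$$
The terminal condition says that $T$ is the $n_j$-th positive zero of $y_j$. If the coefficient in (3) is written as $k^2+V(t)$ with $k>0$, the Prüfer angle defined by $\dot y/y=k\cot\vartheta$ satisfies
$$\dot\vartheta=k+\frac Vk\sin^2\vartheta,\qquad\vartheta(0)=0. \tag{4}$$
The terminal condition for $n$ spikes is then $\vartheta(T)=n\pi$, that is,
$$k(n\pi-kT)=\int_0^TV\sin^2\vartheta\,dt. \tag{5}$$

To meet terminal conditions exactly, we use a standard consequence of Brouwer degree.

**(D)** If continuous maps $F_\varepsilon$ converge uniformly near a point $p$ to a $C^1$ map with a nondegenerate zero at $p$, then for small $\varepsilon$ they have zeros that tend to $p$.

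All asymptotic notation refers to $\varepsilon\to0$. Constants may depend on the parameters fixed beforehand, but not on $\varepsilon$ or on the stimulus.

## III. Range of Spiking Times under Bounded Control

### A. Two Neurons with Arbitrary PRCs

Let $N=2$, and suppose that neuron 1 cannot be halted. Take $\sigma=\theta_1\in[0,2\pi n_1]$ as the independent variable and $u=I/(f_1+Z_1I)$ as the control. At each $\sigma$, the control ranges over a compact interval containing 0. With $x=\theta_2$, we obtain
$$\frac{dx}{d\sigma}=f_2(x)\frac{1-Z_1u}{f_1}+Z_2(x)u,\qquad T=\int_0^{2\pi n_1}\frac{1-Z_1u}{f_1}\,d\sigma. \tag{6}$$
Both expressions are affine in $u$. Hence the set $\mathcal U$ of controls steering $x$ from 0 to $2\pi n_2$ is weak\* compact. Both $T$ and the trajectory, in the uniform norm, depend continuously on $u\in\mathcal U$. Let $\mathcal X$ be the set of these trajectories.

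The pointwise maximum or minimum of two admissible solutions of (6) is again one: at each $\sigma$, use the control of the selected solution. Take $x^0,x^1\in\mathcal X$, and let $x_s$ be the solution with $u=0$ and initial value $s\in\mathbb R$. Then
$$\max\{x^0,\min(x_s,x^1)\}$$
belongs to $\mathcal X$ and depends continuously on $s$. It equals $x^0$ for very negative $s$ and $\max(x^0,x^1)$ for very large $s$. Exchanging $x^0$ and $x^1$ shows that $\mathcal X$ is connected.

The controls producing a given trajectory form a convex set. If $\mathcal U$ split into two disjoint nonempty closed sets, each such convex set would lie in one of them. Their compact images would then disconnect $\mathcal X$. Therefore $\mathcal U$ is connected, and so is its image $\mathcal T$.

**Theorem 1.** *For two neurons of the form (1), at least one of which cannot be halted, $\mathcal T$ is empty or a compact interval, possibly a single point.*

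### B. Three Theta Neurons with Unequal Gains

In this construction, neuron 3 requires $r$ short pulses, neuron 2 confines them to a grid, and neuron 1 converts their positions into a spiking time.

Fix $M>0$, integers $1\le r<L$, and $\eta\in(0,1)$. Put $w=I+M\in[0,2M]$ and $\kappa=\varepsilon^{-1/2}$. Define $k=L-O(\varepsilon^3)$ by
$$\pi k(L-k)=\frac{\varepsilon^3L^2(r+\eta)}{48M^2}.$$
Choose the neurons as follows.

| $j$ | $n_j$ | $z_j$ | $z_j(b_j-M)$ |
|---|---|---|---|
| 1 | $1$ | $\varepsilon^3$ | $1$ |
| 2 | $L$ | $1$ | $k^2$ |
| 3 | $r$ | $2\kappa/\varepsilon$ | $-\kappa^2$ |

For small $\varepsilon$ we have $b_1,b_2>M>b_3>0$. For an $r$-element set $S\subset\{1,\dots,L-1\}$, define
$$s(S)=\sum_{i\in S}\sin^2(i\pi/L).$$

#### 1. Spiking Times That Are Excluded

Let $w$ be feasible with spiking time $T$. For neurons 1 and 2, equation (5) gives
$$\pi-T=\varepsilon^3\!\int_0^T\! w\sin^2\vartheta_1\,dt,\qquad \int_0^T\!w\sin^2\vartheta_2\,dt=\pi k(L-k)+k^2(\pi-T). \tag{7}$$
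Thus $0\le\pi-T=O(\varepsilon^3)$. By (4), $\vartheta_1=t+O(\varepsilon^3)$ and $\vartheta_2=Lt+O(\varepsilon^3)$.

Let $d(t)$ be the distance from $t$ to the grid $\{i\pi/L:0\le i\le L\}$. Then $\int wd^2=O(\varepsilon^3)$. Splitting at $d=\varepsilon$ gives $\int w=O(\varepsilon)$, and hence $\pi-T=O(\varepsilon^4)$. Also, the integral of $w$ over $\{d>\varepsilon^{3/4}\}$ is $o(\varepsilon)$.

Let $\varepsilon m_i$ be the integral of $w$ within distance $\varepsilon^{3/4}$ of $i\pi/L$. Since $w\le2M$, this neighborhood contributes at least $(\varepsilon m_i)^3/(48M^2)$ to $\int wd^2$, the value for a centered rectangular pulse. At $i=0$ and $i=L$ only one side is available, and the bound is four times larger. The second equation in (7) therefore yields
$$4m_0^3+\sum_{i=1}^{L-1}m_i^3+4m_L^3\le r+\eta+o(1). \tag{8}$$

Now let $J$ be one of the $r$ intervals between consecutive zeros of $y_3$. On $J$ we have $-\ddot y_3+\kappa^2y_3=z_3wy_3$. The Dirichlet Green function lies between 0 and $e^{-\kappa|t-t'|}/(2\kappa)$. Evaluating the resulting integral equation at a maximum point $t_J$ of $|y_3|$ gives
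$$z_3\int_Je^{-\kappa|t-t_J|}w(t)\,dt\ge2\kappa. \tag{9}$$
This is a localized form of the classical bound on a bound state by the integral of the potential [10].

Since $2\kappa/z_3=\varepsilon$, the interval $J$ carries mass at least $\varepsilon(1-o(1))$ near the grid point closest to $t_J$. Hence there are integers $r_i\ge0$ with $\sum r_i=r$ and $m_i\ge r_i-o(1)$.

Because $\eta<1$, inequality (8) forces $r_0=r_L=0$ and $r_i\in\{0,1\}$. It also gives $m_i^3\le r_i^3+\eta+o(1)$, so $|m_i-r_i|\le\eta^{1/3}+o(1)$. With $S=\{i:r_i=1\}$, the first equation in (7) becomes
$$\left|\frac{\pi-T}{\varepsilon^4}-s(S)\right|\le L\eta^{1/3}+o(1). \tag{10}$$

#### 2. Spiking Times That Are Attained

Fix $S$. Let $w=2M$ on the intervals of length $\varepsilon m/(2M)$ centered at $i\pi/L+\varepsilon\xi$, $i\in S$, and let $w=0$ elsewhere. Put $T=\pi-\varepsilon^4\tau$. By (4), locally uniformly in $(m,\xi,\tau)$ with $m>0$,
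$$\frac{\vartheta_1(T)-\pi}{\varepsilon^4}\to m\,s(S)-\tau,\qquad \frac{k(\vartheta_2(T)-L\pi)}{L^2\varepsilon^3}\to\frac{rm^3-r-\eta}{48M^2}+rm\xi^2.$$

Let $\lambda_1<\lambda_2<\cdots$ be the Dirichlet eigenvalues of $-d^2/dt^2-z_3w$ on $[0,T]$. Neuron 3 meets its target exactly when $\lambda_r=-\kappa^2$. We claim that $\lambda_r/\kappa^2\to-m^2$, again locally uniformly.

In the variable $\kappa t$, the potential consists of $r$ wells of integral $2m$. Their widths tend to zero, while their distances from each other and from the endpoints tend to infinity. Disjoint cutoffs of $e^{-m|\cdot|}$, centered at the wells, give $\lambda_r/\kappa^2\le-m^2+o(1)$ by the min–max principle. Conversely, apply (9) to the ground state, with $\sqrt{-\lambda_1}$ in place of $\kappa$. Only one well contributes in the limit, so $\sqrt{-\lambda_1}\le(m+o(1))\kappa$. This proves the claim.

The three limiting equations have the nondegenerate solution
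$$m=1,\qquad \xi=\sqrt{\eta/(48rM^2)},\qquad \tau=s(S).$$
By (D), there are feasible times with $(\pi-T)/\varepsilon^4\to s(S)$. Taking first $\eta$ and then $\varepsilon$ small, (10) shows that distinct values of $s(S)$ give distinct components of $\mathcal T$.

Finally, let $L=2r+1$ be prime. The values $s(S)$ are the sums $\sum_{i=1}^r a_i\sin^2(i\pi/L)$ with $a_i\in\{0,1,2\}$ and $\sum a_i=r$. They are all distinct, because the numbers $\cos(2\pi i/L)$, $1\le i\le r$, are linearly independent over $\mathbb Q$. Their number is the central coefficient of $(1+X+X^2)^r$, which is the largest of its $L$ coefficients.

**Theorem 2.** *For every $M>0$ and every odd prime $L$, there are three theta neurons with unequal gains, baselines $b_1,b_2>M>b_3>0$, and spike counts $(1,L,(L-1)/2)$ for which $\mathcal T$ has at least $3^{(L-1)/2}/L$ connected components.*

For example, when $L=5$ the values of $(\pi-T)/\varepsilon^4$ cluster near $0.691$, $1.250$ and $1.809$. When $L=13$ there are 141 clusters.

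### C. Four and Five Theta Neurons with Equal Gains

Let all gains equal 1. By (3), multiplying $M$ and all the $b_j$ by $\lambda^2$ divides $\mathcal T$ by $\lambda$. We may therefore work with
$$M=\varepsilon^{1/3}$$
and rescale afterwards to any prescribed bound.

Fix an odd integer $q\ge5$. We use four neurons with counts $1,q-1,q,q+1$ and, optionally, a fifth with count $n>q+1$. Neurons are labeled by their counts $m$, and the subscripts $\pm$ stand for $q\pm1$. Fix $B,Y_0>0$, put $a=1-q^{-2}$, and define the baselines by $b_m+M=m^2(1-\delta_m)^2$, where
$$\delta_1=0,\quad \pi\delta_\pm=\varepsilon,\quad \pi\delta_q=a\Big[\varepsilon+\frac{\varepsilon^2}{q^2}\Big(2B-\frac1\pi\Big)\Big],\quad \pi\delta_n=\varepsilon\Big(1+\frac{Y_0}{q^2}\Big). \tag{11}$$
All the ratios $b_m/M$ tend to infinity.

#### 1. The Reduced Model

Write $I=M-\nu$ with $0\le\nu\le2M$, and use (4) with $k=m(1-\delta_m)$ and $V=-\nu$. Take $\sigma=\vartheta_1\in[0,\pi]$ as the independent variable, and define $\rho$ by $dt=(1+\rho(\sigma))\,d\sigma$. Admissible stimuli correspond exactly to measurable functions $\rho$ with
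$$0\le\rho\le\frac{2M\sin^2\sigma}{1-2M\sin^2\sigma},\qquad\text{and}\qquad T=\pi+\int_0^\pi\rho\,d\sigma. \tag{12}$$

For $m>1$, write $\vartheta_m=m(\sigma+G_m)$. Then
$$G_m'=-\delta_m+\rho\left[1-\delta_m-\frac{\sin^2\big(m(\sigma+G_m)\big)}{(1-\delta_m)m^2\sin^2\sigma}\right],\qquad G_m(0)=0, \tag{13}$$
and the terminal condition is $G_m(\pi)=0$. Set
$$s_m=\frac{\sin^2m\sigma}{m^2},\qquad h_m=1-\frac{s_m}{\sin^2\sigma}.$$
The function $h_m$ lies between two positive multiples of $\sin^2\sigma$. Taylor expansion of (13) gives
$$G_m'=-\delta_m+\rho h_m-\rho\left[\delta_m(2-h_m)+\frac{G_ms_m'}{\sin^2\sigma}+O\Big(\varepsilon^2+\frac{G_m^2}{\sin^2\sigma}\Big)\right]. \tag{14}$$
We call the term containing the bracket the *correction*.

The counts were chosen because of the identity
$$\Psi:=\frac{h_q}{a}-\frac{h_++h_-}{2}=\frac{W^2}{2\sin^2\sigma},\qquad W=\frac{\sin(q+1)\sigma}{q+1}-\frac{\sin(q-1)\sigma}{q-1}. \tag{15}$$
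It follows from $\sin^2q\sigma-\sin^2\sigma=\sin(q+1)\sigma\,\sin(q-1)\sigma$.

The function $W$ has zeros of order exactly three at 0 and $\pi$, and
$$W=\frac{2\sin^2\sigma}{q^2-1}\left(\frac{\sin q\sigma}{\sin\sigma}\right)'.$$
The quotient is a polynomial of degree $q-1$ in $\cos\sigma$. So $W$ has exactly $q-2$ zeros in $(0,\pi)$, one in each interval $(l\pi/q,(l+1)\pi/q)$ with $1\le l\le q-2$. List them in increasing order as $\sigma_i$, $|i|\le(q-3)/2$, and put $v_i=\cot\sigma_i$. Then $\sigma_0=\pi/2$ and $\sigma_{-i}=\pi-\sigma_i$.

We have $q\cot q\sigma_i=v_i$ and $|v_i|<q/\pi$. Thus the numbers $q\sigma_i$ lie within $\pi/4$ of distinct odd multiples of $\pi/2$, and consequently
$$|v_i-v_j|\ge1/q\qquad(i\ne j). \tag{16}$$

At $\sigma_i$, both terms of $W$ equal $\cos\sigma\,\sin(q\sigma)/q$. Direct substitution gives, at $\sigma_i$,
$$s_q=\frac1{q^2+v_i^2},\qquad h_+=h_-=q^2s_q,\qquad h_q=a\,h_+, \tag{17}$$
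$$s_q'-\tfrac12(s_+'+s_-')=2v_is_q\sin^2\sigma_i,\qquad (h_+-h_-)'=4qv_is_q. \tag{18}$$

#### 2. Spiking Times That Are Excluded

Consider feasible stimuli along any sequence $\varepsilon\to0$.

*First estimate.* By (12) and (13), $G_m'=\rho h_m+c_m(\sigma)G_m+O(\varepsilon)$ with $c_m$ bounded. Since $\rho h_m\ge0$ and $G_m$ vanishes at both ends, an integrating factor gives
$$\int_0^\pi\rho\sin^2\sigma\,d\sigma=O(\varepsilon),\qquad\sup|G_m|=O(\varepsilon). \tag{19}$$
This is a quantitative form of the Prüfer comparison used by Ashbaugh and Benguria to bound eigenvalue ratios [11].

*The ends of the cycle.* Let $d=\min(\sigma,\pi-\sigma)$, $\Gamma=\{d\le\pi/q\}$, and $E_p=\int_\Gamma\rho\,d^p\,d\sigma$. Since $\rho\le CMd^2$, splitting at $d=(E_4/M)^{1/7}$ gives
$$E_p\le CM^{(4-p)/7}E_4^{(p+3)/7},\qquad-2\le p\le4. \tag{20}$$
Integrating the equation for $G_m$ from the nearer endpoint gives $|G_m|\le C(\varepsilon d+E_2)$ on $\Gamma$.

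Write $E_4=\varepsilon^2R$. The absolute value of the correction has integral over $\Gamma$ at most
$$C(\varepsilon E_0+E_2E_{-1}+\varepsilon^2M)\le C\varepsilon^2\big(\varepsilon^{1/21}R^{3/7}+MR+M\big). \tag{21}$$
Outside $\Gamma$, that integral is $O(\varepsilon^2)$ by (19).

Integrate (14) for $m=q,q+1,q-1$, and add the results with weights $1/a,-\frac12,-\frac12$. By (11), the terms $\pi\delta_m$ cancel to first order. Hence $\int\rho\Psi$ is at most $O(\varepsilon^2)$ plus a multiple of (21). On $\Gamma$, the function $\Psi$ is at least a positive multiple of $d^4$, so $R=O(1)$. It follows that
$$\int_0^\pi\rho\Psi\,d\sigma=O(\varepsilon^2),\qquad E_0=O(\varepsilon^{22/21}), \tag{22}$$
and that the corrections contribute only $o(\varepsilon^2)$ on $\Gamma$.

*First order.* By (19) and (22), a subsequence of the measures $\rho\,d\sigma/\varepsilon$ converges weakly to point masses $\mu_i\ge0$ at the $\sigma_i$. Define $x_i$ by $\mu_i=x_i(1+v_i^2/q^2)$. Integrating (14) for $m=q+1$ and using (17) gives $\sum x_i=1$. By (12),
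$$T=\pi+\varepsilon\Big(1+\frac{Y(x)}{q^2}\Big)+o(\varepsilon),\qquad Y(x)=\sum_ix_iv_i^2. \tag{23}$$
If the fifth neuron is present, its equation gives $\sum\mu_ih_n(\sigma_i)=1+Y_0/q^2$. Equivalently,
$$Y(x)-Y_0=\frac{q^2}{n^2}\Lambda(x),\qquad\Lambda(x)=\sum_i\mu_i\ell_i,\qquad\ell_i=\frac{\sin^2n\sigma_i}{\sin^2\sigma_i}. \tag{24}$$

*Second order.* Let $X(\sigma)=\varepsilon^{-1}\int_0^\sigma\rho h_+$. By (14) and (17), uniformly in $\sigma$,
$$G_\pm=\varepsilon(X-\sigma/\pi)+o(\varepsilon),\qquad G_q=a\varepsilon(X-\sigma/\pi)+o(\varepsilon).$$
We return to the weighted sum of the integrated equations, whose terms are as follows.

* The terms $-\pi\delta_m$ contribute $-\varepsilon^2(2B-1/\pi)/q^2$.
* The terms $-\delta_m\int\rho(2-h_m)$ contribute $\varepsilon^2(a-1)/\pi=-\varepsilon^2/(\pi q^2)$, up to $o(\varepsilon^2)$.
* By (17) and (18), the terms containing $G_ms_m'$ contribute $-2\varepsilon^2Q(x)/q^2$, up to $o(\varepsilon^2)$, where
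$$Q(x)=\sum_ix_iv_i\Big(\sum_{j<i}x_j+\frac{x_i}2-\frac{\sigma_i}\pi\Big).$$

The term $x_i/2$ comes from integrating $X\,dX$ across a neighborhood of $\sigma_i$. Adding these contributions gives
$$\int_0^\pi\rho\Psi\,d\sigma=\frac{2\varepsilon^2}{q^2}\big(Q(x)+B\big)+o(\varepsilon^2). \tag{25}$$
The left side is nonnegative. Using $\sum x_i=1$ and $\pi/2-\sigma_i=\arctan v_i$, we conclude that
$$Q(x)=\frac1\pi\sum_ix_iv_i\arctan v_i-\frac12\sum_{i<j}|v_i-v_j|\,x_ix_j\ \ge\ -B. \tag{26}$$
The second sum penalizes stimuli that are divided among several phases $\sigma_i$. This is the source of the gaps.

#### 3. Spiking Times That Are Attained

Conversely, let $x$ be a probability vector with $Q(x)>-B$, and suppose that $x_*>0$ for some index $*$ with $v_*\ne0$. If the fifth neuron is present, suppose also that (24) holds, that $x$ has exactly two nonzero entries $x_i,x_*$, and that
$$h_+(\sigma_i)h_n(\sigma_*)\ne h_+(\sigma_*)h_n(\sigma_i). \tag{27}$$
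We show that there are feasible times satisfying (23).

Build $\rho$ from rectangular pulses of height $M\sin^2(\pi/q)$, which is admissible outside $\Gamma$. For each $j$ in the support of $x$, center a pulse of mass $\varepsilon\mu_j$ at $\sigma_j$. Displace the pulse at $\sigma_*$ by $\varepsilon\xi$. Add a pulse of mass $\varepsilon^2\chi$, with $\chi>0$, at a fixed point $\bar\sigma\notin\Gamma$ where $\Psi>0$.

Now let the masses $\mu_j$ vary near their given values. The pulse widths are $O(\varepsilon^{2/3})$, so replacing each pulse by a point mass changes $\int\rho h_m$ by only $O(\varepsilon^{7/3})$. By (14), (17) and (18), the terminal values at $\sigma=\pi$ have the locally uniform limits
$$
\begin{aligned}
\varepsilon^{-1}G_+&\to\textstyle\sum_j\mu_jh_+(\sigma_j)-1,\\
\varepsilon^{-1}G_n&\to\textstyle\sum_j\mu_jh_n(\sigma_j)-1-Y_0/q^2,\\
\varepsilon^{-2}\big(G_q/a-\tfrac12G_+-\tfrac12G_-\big)&\to\Psi(\bar\sigma)\chi-P_1(\mu),\\
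\varepsilon^{-2}(G_+-G_-)&\to4qv_*s_q(\sigma_*)\mu_*\xi+(h_+-h_-)(\bar\sigma)\chi-P_2(\mu).
\end{aligned}
$$
Here $P_1,P_2$ are polynomials in the masses alone. At the given masses, the calculation leading to (25) shows that $P_1=2(Q(x)+B)/q^2>0$.

The limiting system therefore has a zero with $\chi>0$. Its Jacobian in $(\mu_i,\mu_*;\chi;\xi)$ is block triangular, and is nonsingular by (27) and $v_*\ne0$. Principle (D) gives stimuli that meet every terminal condition exactly and satisfy (23). Without the fifth neuron, omit the second equation and vary the masses by a common factor.

#### 4. Independence of the Pulse Phases

We next show that the numbers $\ell_i$ in (24) can be chosen almost freely. Let $q\ge7$ be a prime with $q\equiv3\pmod4$, and put $\zeta_j=e^{2\mathrm i\sigma_j}$. In the variable $\zeta=e^{2\mathrm i\sigma}$, the equation $W=0$ reads
$$P(\zeta):=(q-1)(\zeta^{q+1}-1)-(q+1)(\zeta^q-\zeta)=0.$$
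Thus the $\zeta_j$ with $j\ne0$ are the roots of the integer polynomial $F=P/[(\zeta-1)^3(\zeta+1)]$. We have
$$F\equiv-(\zeta-1)^{q-3}\pmod q,\qquad F(1)=\frac{q(q^2-1)}{12}.$$
Eisenstein's criterion, applied to $F(\zeta+1)$, shows that $F$ is irreducible. Its Galois group therefore permutes these roots transitively.

Choose an odd prime $p$ dividing $q-1$. The constant and leading coefficients of $P$ are divisible by $p$, while those of $\zeta$ and $\zeta^q$ are not. By the Newton polygon, for any extension of the $p$-adic valuation, exactly one root has positive valuation and exactly one has negative valuation. These two roots are reciprocal.

By transitivity, for each $j>0$ there is a valuation that is nonzero on $\zeta_j$ and zero on every other $\zeta_l$ with $l>0$. Hence the $\zeta_j$ with $j>0$ are multiplicatively independent. Equivalently, 1 and the numbers $\sigma_j/\pi$, $j>0$, are linearly independent over $\mathbb Q$.

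By Kronecker's theorem, the vectors $(n\sigma_j)_{j>0}$ are dense modulo $\pi$ as $n$ runs through the even integers beyond any bound. Thus *there are arbitrarily large even $n$ for which the $\ell_j$, $j>0$, approximate any prescribed values in $[0,1]$.* For these $n$, we also have $\ell_{-j}=\ell_j$ and $\ell_0=0$.

#### 5. Prescribing the Range

*Case I: four neurons.* Take $q=5$, so the counts are $(1,4,5,6)$. Put $v=v_{-1}=\sqrt{3/5}$, $s_0=\sigma_{-1}/\pi\in(0,\frac12)$, and $s=x_{-1}+x_1$. Then $Y=sv^2$, and the formula in (26) gives
$$Q(x)\le vs(s/2-s_0),$$
with equality when $x_1=0$.

Choose $B=vs_0^2/4$. By Section III.C.3, both $s=1$ and a small positive value of $s$ are attained in the limit. By (26), $s=s_0$ is excluded. Hence, for small $\varepsilon$, the time $\pi+\varepsilon(1+s_0v^2/25)$ is infeasible and lies between two feasible times.

*Case II: five neurons.* Let $K$ be a nonempty compact set, normalized so that $0\in K\subset[0,1]$. Fix $\eta\in(0,1)$ and points $c_1,\dots,c_r\in K$ forming an $\eta$-net of $K$. Choose a large prime $q\equiv3\pmod4$, and set
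$$Y_0=q^{-3/2},\qquad B=4Y_0.$$
For large $q$, we have $v_i^2<Y_0$ for $1\le i\le r$, since $|v_i|=O(r/q)$. There is also an index $*$ with $1\le|v_*|\le2$.

Next choose an even $n$ such that $|\ell_i-c_i|<\eta$ for $1\le i\le r$, and $\ell_i<\eta$ for $i>r$. Every $\ell_i$ then lies in $[0,2]$ and within $\eta$ of $K$, and $0\le\Lambda(x)\le4$ for every probability vector $x$. Take $n$ so large that $4q^2/n^2\le Y_0$ and that (27) holds for $1\le i\le r$. The latter is possible because $|h_n(\sigma_j)-1|\le2/n^2$, while $h_+(\sigma_i)\ne h_+(\sigma_*)$.

Define the rescaled spiking time
$$\widehat T=\frac{n^2}{\varepsilon}\Big[T-\pi-\varepsilon\Big(1+\frac{Y_0}{q^2}\Big)\Big].$$
By Section III.C.2, every sequence of feasible times has a subsequence along which $\widehat T\to\Lambda(x)$, where $x$ satisfies (24) and (26). Equation (24) gives $Y(x)\le2Y_0$. Then (16), (26) and $v\arctan v\le v^2$ give
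$$\frac1{2q}\sum_{i<j}x_ix_j\le\frac{Y(x)}\pi+B\le5Y_0.$$
Consequently,
$$1-\max_ix_i\le1-\sum_ix_i^2\le20q^{-1/2}.$$
So $\Lambda(x)$ differs from some $\ell_i$ by at most $40q^{-1/2}+4Y_0/q^2$. This is less than $\eta$ if $q$ was chosen large enough. For small $\varepsilon$, every feasible $\widehat T$ therefore lies within $3\eta$ of $K$.

Conversely, fix $1\le i\le r$, and take $x_i=1-s$ and $x_*=s$. The function $Y-Y_0-q^2\Lambda/n^2$ is negative at $s=0$ and positive at $s=1$, so (24) holds for some $s\in(0,1)$. There we have $s\le Y\le2Y_0$, and
$$Q(x)\ge-\tfrac12|v_i-v_*|\,s\ge-3Y_0>-B.$$
Section III.C.3 gives feasible times with $\widehat T\to\Lambda(x)$, and this limit is within $2\eta$ of $c_i$. For small $\varepsilon$, every point of $K$ is thus within $4\eta$ of a feasible $\widehat T$. Since $\eta$ was arbitrary, we have proved the following.

**Theorem 3.** *Let $M>0$ and $A\ge1$. Consider theta neurons with all gains equal to 1 and all baselines greater than $AM$.*

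*(i) There are four such neurons, with counts $(1,4,5,6)$, for which $\mathcal T$ is disconnected.*

*(ii) For every nonempty compact $K\subset\mathbb R$ and every $\eta>0$, there are five such neurons, spike counts, and numbers $T_0$ and $\alpha>0$ such that the Hausdorff distance between $(\mathcal T-T_0)/\alpha$ and $K$ is less than $\eta$.*

For example, $K=\{0,1\}$ gives ensembles for which problem (2) is solvable on an arbitrarily small fraction of the interval between the earliest and latest feasible times. Taking $K$ to be a Cantor set reproduces any prescribed finite number of its gaps.

## IV. Conclusion and Future Work

The description in [3] of the feasible spiking times by two endpoints extends to two neurons, as long as one of them cannot be halted. Under the same assumption it fails for three. For five theta neurons, every compact shape occurs approximately, even with equal gains and a stimulus that is arbitrarily weak relative to the baseline currents. Methods that locate the range by bisection, or that continue a minimum-power solution in $T$, therefore need additional hypotheses for ensembles.

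Several questions remain open. We have not decided whether three neurons with equal gains can have a gap, or whether fewer than five can approximate every compact set. Our gaps can fill almost all of $[\min\mathcal T,\max\mathcal T]$, but that interval is short compared with $T$, and it would be useful to know how large a gap can be relative to $T$. Upper bounds on the number of components, and the behavior of three or more neurons with sinusoidal PRCs, are also left open.
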